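# Local Power of Tests of Fit for Normality of an Arbitrary Stationary Sequence

Claude

*Autonomous unpublished manuscript*

We test the normality of a stationary sequence whose dependence structure is completely unknown. We construct randomized residuals whose empirical process has the classical limit uniformly over all stationary Gaussian laws. Near every nondeterministic Gaussian sequence, with no condition on the spectrum, this process is asymptotically equivalent to the empirical process of the unobserved Wold innovations. Tests of Kolmogorov and $\omega^2$ type therefore have the same power under contiguous alternatives as in an independent sample. The equivalence also holds uniformly over $AR(p)$ models with bounded variance and coefficient norm when $p=o(n)$, and this range of orders is sharp.

AMS **2020 Subject Classification:** Primary 62M10; secondary 62G10, 62G30.

## 1. Introduction

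How much local power does a test of normality lose because the observations are dependent in an unknown way? We show that it need lose none.

For independent observations, the local power of the Kolmogorov and omega-square tests was found by Chibisov [1], and by Durbin [2] when parameters are estimated. Boldin [3] showed that in a stationary autoregression the empirical distribution function of the residuals can replace that of the innovations. In [4] he stated that, for an $AR(p)$ model of known fixed order, the residual tests of normality have the same local power as in the independent case. The underlying expansions are proved in [5].

Kreiss [6] and Lee and Wei [7] studied residuals in $AR(\infty)$ models with suitably decaying coefficients. The tests in [8–11] are not tied to an autoregressive model, but they require summable covariances or other regularity of the dependence.

The proofs of these results depend on such assumptions. For a general nondeterministic sequence, the error of the best predictor of order $p$ may approach its limit arbitrarily slowly. The residuals then approximate the innovations at no guaranteed rate, while the test has to resolve deviations of order $n^{-1/2}$.

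Our main result, Theorem 2, removes these assumptions. A single test has the local power of the independent case near **every** nondeterministic stationary Gaussian sequence. Its level is controlled uniformly over all stationary Gaussian sequences (Theorem 1). The test keeps this power in autoregressions of any order $p=o(n)$. When $p$ is proportional to $n$, no test reaches the power envelope of the independent case (Theorem 3).

The main new tool is Lemma 3. On an explicit set of "typical" vectors, the empirical process of a phase-randomized vector is stable under *every* perturbation of Euclidean norm $o(\sqrt n)$. Consequently the residuals need only be consistent, at no particular rate.

Three ideas in the construction come from earlier work. Randomizing Fourier phases is the surrogate data method [12], which in its usual form is exact only for circular sequences [13, 14]. Passing the data through a random law-preserving transformation is the device of Besag and Clifford [15]. Replacing a vector by the nearest well-behaved one is in the spirit of minimum distance estimation [16].

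Section 2 defines the statistics and gives their null behaviour. Section 3 states the main result, and Section 4 contains the proofs.

## 2. Description of the model and the test statistics

We observe $v_1,\dots,v_n$ and test
$$H_0:\ \{v_t\}_{t\in\mathbb Z}\ \text{is a stationary Gaussian sequence with }\operatorname{Var}(v_1-v_0)>0 .$$
The mean and the spectral measure are arbitrary and may depend on $n$.

Let $\Phi,\varphi$ be the standard normal distribution function and density, and let $|\cdot|$ be the Euclidean norm. For $x\in\mathbb R^k$, let $x^\circ$ be $x$ centred and rescaled so that $|x^\circ|^2=k$, with $x^\circ=0$ if $x$ is constant. Put
$$u[x](\tau)=k^{-1/2}\sum_t\big(\mathbf 1\{x_t^\circ\le\Phi^{-1}(\tau)\}-\tau\big),\qquad \tau\in[0,1].$$
With $q=\Phi^{-1}(\tau)$, let
$$f_\tau(x)=\mathbf 1\{x\le q\}-\tau+\varphi(q)x+\tfrac12q\varphi(q)(x^2-1).$$
The Hermite expansion of $f_\tau$ starts at degree 3. By [2], for a standard Gaussian vector $X\in\mathbb R^k$ and $k\to\infty$,
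$$\sup_\tau\Big|u[X](\tau)-k^{-1/2}\sum_tf_\tau(X_t)\Big|\xrightarrow{P}0,\qquad u[X]\xrightarrow{D[0,1]}u. \tag{1}$$
Here $u$ is the continuous centred Gaussian process with covariance $\int f_\tau f_{\tau'}\,d\Phi$.

Choose an order $p=p_n\ge1$ with $p=o(n)$, and set
$$\ell=\ln n,\quad K=\lceil n/\ell^4\rceil,\quad L=\lceil n/\ell^3\rceil,\quad m=\lceil \ell^2L\rceil,\quad \varkappa=(p/n)^{1/2}.$$
Let $J=\{m+1,\dots,n-m\}$. Let $N$ be the largest odd integer not exceeding $n-2m-p$, and let $I$ consist of the last $N$ points of $J$. Then $N/n\to1$. Throughout, $n$ is large enough, and the threshold does not depend on the law of the data.

The residuals are built in four steps.

**Step 1: scrambling.** Draw $\vartheta=(\vartheta_1,\dots,\vartheta_K)$ uniformly from $[-\pi,\pi]^K$, independently of the data. Let $\theta_0$ be the odd $2\pi$-periodic step function equal to $\vartheta_r$ on the $r$-th band $((r-1)\pi/K,\,r\pi/K]$, $r=1,\dots,K$, except that $\theta_0(\pi)=0$. Let $\theta$ be its Fejér mean of degree $L$. Define real numbers $a_j$ by
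$$e^{-i\theta(\lambda)}=\sum_{j\in\mathbb Z}a_je^{-ij\lambda}.$$
With an independent standard Gaussian vector $g\in\mathbb R^J$, put
$$Z'_t=\sum_{|j|\le m}a_jv_{t-j}\quad(t\in J),\qquad Y=(Z')^\circ+g/n .$$

**Step 2: fitting an autoregression.** For $x\in\mathbb R^J$ and $b\in\mathbb R^p$, let $e(x,b)$ be the vector $(x_t-\sum_{j=1}^pb_jx_{t-j})_{t\in I}$ with its mean subtracted. Let $\hat b$ minimize $|e(Y,b)|^2+N\varkappa|b|^2$, and put $\hat e=e(Y,\hat b)$.

**Step 3: rounding.** For $w\in\mathbb R^I$ and $|k|<N/2$, write
$$\lambda_k=2\pi k/N,\qquad F_k(w)=N^{-1/2}\sum_{t\in I}w_te^{-i\lambda_kt}.$$
Let $U_\vartheta$ be the real orthogonal matrix that multiplies each $F_k$ by $e^{i\theta_0(\lambda_k)}$. It fixes constant vectors, so it commutes with $x\mapsto x^\circ$.

For fixed $w$, let $\mathsf d(w)$ be the Prokhorov distance in $D[0,1]$ between the laws of $u[U_\vartheta w]$ and $u$. Put $d_n=(\mathsf E\,\mathsf d(X^\circ))^{1/2}$, where $X$ is standard Gaussian in $\mathbb R^I$. Call $w$ *typical* if $\sum w_t=0$, $|w|^2=N$, and

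- **(a)** $\max_k|F_k(w)|\le\ell$;
- **(b)** $\big|\mathsf E_\vartheta(U_\vartheta w)_t(U_\vartheta w)_s-\mathbf 1\{t=s\}\big|\le N^{-1/3}$ for all $t,s\in I$;
- **(c)** $\mathsf d(w)\le d_n$.

The set $T_n$ of typical vectors does not depend on the data, and it is nonempty by Lemma 2 below. Fix a finite subset of $T_n$ that comes within distance 1 of every point of $T_n$. Let $\hat w$ be the element of this subset that maximizes $\langle w,\hat e\rangle$, with ties broken in a fixed order.

**Step 4: unscrambling.** The residuals are $\hat\varepsilon=U_\vartheta\hat w$. The residual empirical process and the test statistics are
$$\hat u_n=u[\hat\varepsilon],\qquad \hat D_n=\sup_\tau|\hat u_n(\tau)|,\qquad \hat\omega_n^2=\int_0^1\hat u_n^2(\tau)\,d\tau .$$

A statistic $\Psi(\hat u_n)$ may be referred to the law of $\Psi(u)$. It may also be calibrated by an independent copy $\vartheta'$ of $\vartheta$, through
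$$\hat\pi_n=P_{\vartheta'}\big\{\Psi(u[U_{\vartheta'}\hat w])\ge\Psi(\hat u_n)\big\}.$$

**Theorem 1.** *We have $d_n\to0$. Let $\Delta_n=Cn^{5/4}e^{-\ell^2/2}$, where $C$ is a suitable absolute constant. Under every law in $H_0$, the Prokhorov distance between the laws of $\hat u_n$ and $u$ is at most $d_n+\Delta_n$. Moreover, $P(\hat\pi_n\le\alpha)\le\alpha+\Delta_n$ for every measurable $\Psi$ and every $\alpha\in(0,1)$.*

Thus the usual tables for the normality tests with estimated mean and variance apply asymptotically to $\hat D_n$ and $\hat\omega_n^2$, uniformly over $H_0$. Rejecting when $\hat\pi_n\le\alpha-\Delta_n$ gives level at most $\alpha$ in finite samples.

## 3. Statement of the problem and the main result

Consider
$$v_t=\mu+\sum_{j\ge0}\psi_j\varepsilon_{t-j}+\eta_t,\qquad \psi_0=1,\quad\sum_j\psi_j^2<\infty. \tag{2}$$
The $\varepsilon_t$ are i.i.d. with distribution function $G_n$. The sequence $\{\eta_t\}$ is centred, stationary, Gaussian and independent of $\{\varepsilon_t\}$; it may be zero. All components may depend on $n$.

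The procedure is invariant under changes of location and scale, so we take the null innovation law to be $\Phi$. Write $\mathsf E_0$ for expectation when $G_n=\Phi$.

**Condition (i).** The variances $\mathsf E_0(v_0-\mu)^2$ are bounded in $n$, and
$$\min_{b\in\mathbb R^p}\Big\{\mathsf E_0\Big(v_0-\mu-\sum_{j=1}^pb_j(v_{-j}-\mu)-\varepsilon_0\Big)^2+\varkappa|b|^2\Big\}\to0 .$$

No rate is required. The condition holds in both of the following cases.

**(A)** Formula (2) is the Wold decomposition of *any* fixed nondeterministic stationary Gaussian sequence, and $p\to\infty$. Indeed, take for $b$ the best predictor of a fixed order $k$, and let first $n$ and then $k$ tend to infinity. This case includes long memory, spectral densities with zeros, and spectral measures with a singular part.

**(B)** The sequence is a causal autoregression of order at most $p$, with coefficients $\beta_j$ depending on $n$, and $\sum\beta_j^2$ and $\sum\psi_j^2$ are bounded. Here take $b=\beta$.

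**Condition (ii).** The law $G_n$ has mean zero, and $\sup_n n\,\mathrm{KL}(G_n\|\Phi)<\infty$, where $\mathrm{KL}$ is the Kullback–Leibler divergence.

This covers the mixtures considered in [4],
$$H_{1n}:\quad G_n=(1-n^{-1/2})\Phi+n^{-1/2}H, \tag{3}$$
whenever $H$ has mean zero and $h:=dH/d\Phi-1\in L^2(\Phi)$. In that case $\mathrm{KL}(G_n\|\Phi)\le\|h\|^2/n$, where $\|\cdot\|$ is the norm of $L^2(\Phi)$.

Let $u_n=u[(\varepsilon_1,\dots,\varepsilon_n)]$ be the process that we would use if the innovations were observed.

**Theorem 2.** *Let $p=o(n)$ and let Conditions (i) and (ii) hold. Then*
$$\sup_\tau|\hat u_n(\tau)-u_n(\tau)|\xrightarrow{P}0 .$$

Let $\sigma_H^2$ be the variance of $H$, and put
$$\delta(\tau)=H(q)-\tau+\tfrac12q\varphi(q)(\sigma_H^2-1),\qquad q=\Phi^{-1}(\tau).$$

**Corollary 1.** *Under Condition (i) and the alternative (3), with $H$ as above, $\hat u_n\xrightarrow{D[0,1]}u+\delta$. In particular,*
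$$\hat D_n\xrightarrow{d}\sup_\tau|u(\tau)+\delta(\tau)|,\qquad \hat\omega_n^2\xrightarrow{d}\int_0^1[u(\tau)+\delta(\tau)]^2d\tau .$$
*With either calibration from Section 2, both tests have the same limiting power as the classical tests applied to $\varepsilon_1,\dots,\varepsilon_n$.*

Let $h^\perp$ be the component of $h$ orthogonal to the polynomials of degree at most 2, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. For an independent sample with unknown location and scale, the asymptotic power envelope against (3) is $\Phi(\|h^\perp\|-z_\alpha)$; see [20, Ch. 25].

**Corollary 2.** *For every such $H$ and every $\epsilon>0$, there is a test of level $\alpha$ over all of $H_0$ whose limiting power against (3) is at least $\Phi(\|h^\perp\|-z_\alpha)-\epsilon$ in every model satisfying Condition (i).*

Theorem 2 holds along every sequence of models, so it is uniform over the autoregressions in (B) for given bounds. The restriction $p=o(n)$ cannot be weakened, even if the coefficients are known.

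**Theorem 3.** *Let $v_t=\beta v_{t-p}+\varepsilon_t$, where $\beta\in(0,1)$ is fixed, $p\le n$ and $p/n\to\rho\in(0,1]$. Let $H$ have density $(x^2-3)^2\varphi(x)/6$, so that $h=h^\perp$ and $\|h\|^2=2/3$. Put $\gamma=(1-\beta^2)/(1+\beta^2)$. Every test of $G_n=\Phi$ against (3) with asymptotic level $\alpha$ has upper limiting power at most*
$$\Phi\big(\|h\|\sqrt{1-\rho+\rho\gamma^2}-z_\alpha\big)<\Phi(\|h\|-z_\alpha).$$

For an autoregression of fixed order, the limits in Corollary 1 are those stated in [4] for ordinary residuals. For independent observations they are those of [2].

The results have two limitations. First, they concern attainable power, and we do not claim an efficient algorithm for Step 3. Second, [4] also admits laws $H$ without a square-integrable density with respect to $\Phi$. The resulting mixtures are not contiguous to the hypothesis, and Theorem 2 does not cover them.

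## 4. Proofs

Let $B_r$ be the set of $k>0$ for which $\lambda_k$ lies in the $r$-th band. It has at most $\ell^4$ elements. If $\sum w_t=0$, then
$$(U_\vartheta w)_t=\sum_{r=1}^K\operatorname{Re}\big(e^{i\vartheta_r}w_r(t)\big),\qquad w_r(t)=2N^{-1/2}\sum_{k\in B_r}F_k(w)e^{i\lambda_kt}. \tag{4}$$
For fixed $w$, this is a sum of independent symmetric terms.

We use two standard facts. If $X$ and $X'_s$ are centred and the $X'_s$ have covariance matrix $\Sigma$, then
$$\sum_s(\mathsf EXX'_s)^2\le\|\Sigma\|_{op}\,\mathsf EX^2. \tag{5}$$
If $X,X'$ are jointly Gaussian and standard, with correlation $c$, then the Hermite polynomials satisfy $\mathsf E\,\mathrm{He}_k(X)\mathrm{He}_l(X')=\mathbf 1\{k=l\}\,k!\,c^k$ (Mehler's formula).

### 4.1. The null distribution

**Lemma 1.** *Assume $H_0$ and put $Z_t=\sum_{j\in\mathbb Z}a_jv_{t-j}$. Then $Z$ has the law of $v$ and is independent of $\vartheta$. On an extended probability space there is a standard Gaussian vector $g^*$, independent of $(\vartheta,v)$, such that $Y^*=(Z_J)^\circ+g^*/n$ satisfies $P(Y\ne Y^*)\le\Delta_n$.*

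*In model (2) with $G_n=\Phi$, put $\zeta_t=\sum_ja_j\varepsilon_{t-j}$. Then $(Z,\zeta)$ has the law of $(v,\varepsilon)$ and is independent of $\vartheta$, and $g^*$ can be taken independent of $(\vartheta,v,\varepsilon)$.*

*Proof.* For every $\vartheta$, the transfer function $e^{-i\theta}$ has modulus one and equals one at zero. The filter therefore preserves means, spectral measures and cross-spectral measures. This proves the statements about laws and independence.

The trigonometric polynomial $\theta$ has degree $L$ and is bounded by $\pi$, so $|\theta(\lambda+iy)|\le\pi e^{L|y|}$. Moving the contour to $y=\pm1/L$ gives $|a_j|\le e^{\pi e}e^{-|j|/L}$. Hence, for every $\vartheta$,
$$\Gamma:=\sum_{|j|>m}|a_j|\le2e^{\pi e}\,n\,e^{-\ell^2}. \tag{6}$$

Let $\Pi$ denote centring on $J$, and put $\sigma^2=\mathsf E|\Pi v_J|^2>0$. Condition on $\vartheta$. By stationarity, $\mathsf E|\Pi(Z_J-Z')|\le\Gamma\sigma$.

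The variable $Q=|\Pi Z_J|^2/\sigma^2$ is a nonnegative quadratic form, with mean one, in centred Gaussian variables. For $x>0$ it follows that
$$P(Q\le x^2)\le e^{1/2}\,\mathsf Ee^{-Q/(2x^2)}\le e^{1/2}(1+x^{-2})^{-1/2}\le2x .$$

Given $\vartheta$ and the underlying sequences, the total variation distance between the laws of $Y$ and $Y^*$ is at most
$$\min\{1,\,n|(Z')^\circ-(Z_J)^\circ|\}\le\min\Big\{1,\ \frac{2n^{3/2}|\Pi(Z_J-Z')|}{|\Pi Z_J|}\Big\}.$$
The expectation of the right side is at most $2x+2n^{3/2}\Gamma/x$. Take $x=(n^{3/2}\Gamma)^{1/2}$, use (6), and apply the maximal coupling conditionally. ∎

**Lemma 2.** *We have $d_n\to0$. If $X$ is standard Gaussian in $\mathbb R^I$, then $P(X^\circ\in T_n)\to1$.*

*Proof.* The scaling factor in $X^\circ$ is $1+O_P(N^{-1/2})$. Property (a) follows from the Gaussian tail bound for the $F_k(X)$.

For (b), consider the centred vector $X$ before scaling. By (4), the expectation over $\vartheta$ in (b) equals $\frac12\sum_r\operatorname{Re}X_r(t)\overline{X_r(s)}$. This quadratic form in $X$ has mean $\mathbf 1\{t=s\}-1/N$. Its summands are independent and $\mathsf E|X_r(t)|^2\le4\ell^4/N$, so its variance is $O(\ell^4/N)$. By hypercontractivity, it deviates from its mean by more than $N^{-1/3}/2$ with probability $o(N^{-2})$. A union bound gives (b).

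For (c), take independent $\vartheta,\vartheta'$ and let $R=U_\vartheta U_{\vartheta'}^T$. Each entry of $R$ is $1/N$ plus a sum of $K$ independent centred terms bounded by $2\ell^4/N$. Hoeffding's inequality gives $\max|R_{ts}|\to0$ in probability.

Given $\vartheta,\vartheta'$, the vectors $U_\vartheta X$ and $U_{\vartheta'}X$ are standard Gaussian with cross-covariance $R$. For $k\ge3$, the covariance of
$$N^{-1/2}\sum_t\mathrm{He}_k((U_\vartheta X)_t)\quad\text{and}\quad N^{-1/2}\sum_t\mathrm{He}_k((U_{\vartheta'}X)_t)$$
is at most $k!\max|R_{ts}|^{k-2}$ in absolute value, and so tends to zero.

We now use the theorem of Peccati and Tudor [17]: a vector of multiple Wiener integrals of fixed orders is asymptotically Gaussian if each component is and the covariances converge. Approximate $f_\tau$ in $L^2(\Phi)$ by finite Hermite sums and apply (1). We find that $(u[U_\vartheta X],u[U_{\vartheta'}X])$ converges in law to a pair of independent copies of $u$.

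As in [18], a second moment computation then gives $\mathsf E_\vartheta\Psi(u[U_\vartheta X])\to\mathsf E\Psi(u)$ in probability for every bounded continuous $\Psi$. Since $D[0,1]$ is separable, $\mathsf d(X^\circ)\to0$ in probability, and so $d_n\to0$. Markov's inequality gives $P(\mathsf d(X^\circ)>d_n)\le d_n$. ∎

**Proof of Theorem 1.** Replace $Y$ by $Y^*$. This changes any probability by at most $\Delta_n$, and it makes $\hat w$ independent of $\vartheta$. Given $\hat w$, the law of $\hat u_n$ is within $d_n$ of that of $u$ by (c), and Prokhorov balls are convex. Also, given $\hat w$, the variable $\hat\pi_n$ is an ordinary $p$-value for the random variable $\Psi(u[U_\vartheta\hat w])$. ∎

### 4.2. Stability on the typical set

**Lemma 3.** *Let $w,w'\in T_n$ be nonrandom vectors, depending on $n$, with $\varrho^2:=|w-w'|^2/N\to0$. Then*
$$\sup_\tau\big|u[U_\vartheta w](\tau)-u[U_\vartheta w'](\tau)\big|\xrightarrow{P}0 .$$

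*Proof.* Write
$$X_t=(U_\vartheta w)_t,\quad X'_s=(U_\vartheta w')_s,\quad c_{ts}=\mathsf EX_tX'_s,\quad \nu=N^{-1/3}.$$
By (b), $|c_{ts}|\le1+\nu\le2$. By (a), the summands in (4) are bounded by $2\ell^5/\sqrt N$. For $x\in\mathbb R^I$,
$$\mathsf E\langle x,U_\vartheta w'\rangle^2=2\sum_r\Big|\sum_{k\in B_r}F_k(w')\overline{F_k(x)}\Big|^2\le\ell^6|x|^2 .$$
Hence (5) gives, for every $t$,
$$\sum_sc_{ts}^2\le2\ell^6,\qquad\sum_s|c_{ts}|\le\ell^3\sqrt{2N}. \tag{7}$$

*1. A two-point expansion.* Fix $R\ge1$. Implied constants below may depend on $R$. Fix $t,s$, and write
$$c=c_{ts},\qquad \mathsf EX_t^2=1+2a,\qquad \mathsf E(X_s')^2=1+2a',$$
so that $|a|,|a'|\le\nu$. Expand the cumulant generating function of each independent summand of $(X_t,X'_s)$. The odd cumulants vanish by symmetry. For complex $z,z'$ with $|z|,|z'|\le R$ we obtain
$$M(z,z'):=\mathsf E\,e^{zX_t-z^2/2}e^{z'X'_s-z'^2/2}=e^{czz'+az^2+a'z'^2}\big(1+Q_4(z,z')+O(\ell^{40}N^{-2})\big).$$
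Here $Q_4$ is a homogeneous polynomial of degree 4 with coefficients $O(\ell^{20}/N)$.

Let $\mathcal P$ delete from a power series all monomials of degree at most 2 in $z$ or of degree at most 2 in $z'$. By Cauchy's estimates and the Schwarz lemma,
$$|\mathcal PF(z,z')|\le16\,|zz'/R^2|^3\sup|F|$$
on the bidisc $|z|,|z'|\le R$. Put
$$\phi_z(x)=e^{zx-z^2/2}-1-zx-\tfrac12z^2(x^2-1),\qquad\chi(x)=e^x-1-x-\tfrac12x^2 .$$
Then $\mathsf E\phi_z(X_t)\phi_{z'}(X'_s)=\mathcal PM(z,z')$.

The exponential factor in $M$ is a sum of multiples of $c^ja^ka'^{k'}z^{j+2k}z'^{j+2k'}$. Such a term survives $\mathcal P$ in three cases only:

- $j\ge3$;
- $j\in\{1,2\}$ and $k,k'\ge1$;
- $j=0$ and $k,k'\ge2$.

The surviving terms with $k=k'=0$ sum to $\chi(czz')$. Moreover, $\mathcal PQ_4=0$, and the exponential factor is $1+O(|c|+\nu)$. Therefore
$$\mathsf E\phi_z(X_t)\phi_{z'}(X'_s)=\chi(czz')+|zz'|^3\,O\Big(\nu|c|^3+\nu^2|c|+\nu^4+\frac{\ell^{20}(|c|+\nu)}N+\frac{\ell^{40}}{N^2}\Big). \tag{8}$$
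By (7), the sum over $s$ of the expression inside $O(\cdot)$ is $o(1)$, uniformly in $t$.

*2. The diagonal terms dominate.* Since $U_\vartheta$ is orthogonal,
$$N^{-1}\sum_tc_{tt}=\langle w,w'\rangle/N=1-\varrho^2/2 .$$
Together with $c_{tt}\le1+\nu$, this gives
$$N^{-1}\sum_t|1-c_{tt}|\le\varrho^2/2+2\nu\to0. \tag{9}$$

Fix $t$ and put $k_0=\lfloor N^{1/6}\rfloor$. Let $A$ consist of $t$ and the $k_0$ indices $s\ne t$ with the largest $|c_{ts}|$. By (b), the covariance matrix of $(X'_s)_{s\in A}$ has norm at most $1+(k_0+1)\nu=1+o(1)$. Thus (5) yields
$$\sum_{s\in A\setminus\{t\}}c_{ts}^2\le1-c_{tt}^2+o(1).$$
In particular, $|c_{ts}|\le(2/k_0)^{1/2}$ for $s\notin A$. Using (7) for these remaining indices, we get, uniformly in $t$,
$$\sum_{s\ne t}|c_{ts}|^3\le2\big(1-c_{tt}^2+o(1)\big)+2\ell^6(2/k_0)^{1/2}\le6|1-c_{tt}|+o(1). \tag{10}$$

For real $\xi$ with $|\xi|\le R$, put $S_\xi(w)=N^{-1/2}\sum_t\phi_{i\xi}((U_\vartheta w)_t)$. We have
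$$|\chi(c\xi^2)|=O(\xi^6|c|^3),\qquad|\chi(c\xi^2)-\chi(\xi^2)|=O(\xi^6|1-c|).$$
So (8)–(10), with $z=i\xi$ and $z'=-i\xi$, give
$$\mathsf E\,S_\xi(w)\overline{S_\xi(w')}=\chi(\xi^2)+\xi^6\,o(1),$$
uniformly in $|\xi|\le R$. The same formula holds for the pairs $(w,w)$ and $(w',w')$. Hence
$$\mathsf E|S_\xi(w)-S_\xi(w')|^2=\xi^6\,o(1),\quad\text{uniformly in }|\xi|\le R. \tag{11}$$

*3. Passage to the uniform norm.* Put $V_w(x)=u[U_\vartheta w](\Phi(x))$, an integrable function of $x$. Since $\sum X_t=0$ and $\sum X_t^2=N$,
$$\int e^{i\xi x}\,dV_w(x)=e^{-\xi^2/2}S_\xi(w).$$
Let $k_R$ be the probability density with Fourier transform $(1-|\xi|/R)_+$. Fourier inversion and (11) give
$$\mathsf E\sup_x|(V_w-V_{w'})*k_R(x)|\le\frac1{2\pi}\int_{-R}^R\mathsf E|S_\xi(w)-S_\xi(w')|\,\frac{d\xi}{|\xi|}\to0 .$$

By (c), $u[U_\vartheta w]$ converges in law to the continuous process $u$. Since $\Phi$ is Lipschitz, for every $\epsilon>0$,
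$$\lim_{R\to\infty}\limsup_{n\to\infty}P\Big(\sup_x|V_w-V_w*k_R|>\epsilon\Big)=0 .$$
The same holds for $w'$, and the lemma follows. ∎

Lemma 3 holds along all sequences $w,w'$. It therefore also holds for random $w,w'$ that are independent of $\vartheta$, are typical with probability tending to one, and satisfy $\varrho\to0$ in probability.

### 4.3. Consistency of the fit

**Lemma 4.** *Assume (2) with $G_n=\Phi$, and Condition (i). If $\hat w$ is computed from $Y^*$, then $|\hat w-(\zeta_I)^\circ|^2=o_P(N)$.*

*Proof.* We may take $\mu=0$. By Lemma 1, $(Z,\zeta)$ has the law of $(v,\varepsilon)$. Thus $\zeta_t$ is independent of $Z_t-\zeta_t$ and of all earlier values of both sequences.

Let $S^2$ be the sample variance of $Z_J$. Then $S=O_P(1)$. The sample covariance of $\zeta_t$ and $Z_t-\zeta_t$ is $O_P(n^{-1/2})$, so $S^2\ge1-o_P(1)$.

Put $\tilde Z=Z_J+Sg^*/n$. Then $\hat b$ minimizes $|e(\tilde Z,b)|^2+N\varkappa S^2|b|^2$, and $S\hat e=e(\tilde Z,\hat b)$. Let $\zeta^c$ be $\zeta_I$ with its mean subtracted, and put
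$$E(b)=e(\tilde Z,b)-\zeta^c,\qquad x_j=\sum_{t\in I}\zeta^c_t\tilde Z_{t-j},\quad j=1,\dots,p.$$

The sums $\sum_t\zeta_tZ_{t-j}$ have orthogonal terms, so their second moments are $O(N)$. The mean of $\zeta_I$ is $O_P(N^{-1/2})$, and $\mathsf E(\sum_tZ_{t-j})^2=O(N^2)$. The term $Sg^*/n$ contributes $O_P(\sqrt p)$ to $|x|$. Hence $|x|^2=O_P(pN)$.

Let $b$ be the minimizer in Condition (i). Then $\varkappa|b|^2\to0$, and
$$|E(b)|^2=o_P(N)+O_P\big((1+p|b|^2)/n\big)=o_P(N).$$
Comparing the objective at $\hat b$ and at $b$ gives
$$|E(\hat b)|^2+N\varkappa S^2|\hat b|^2\le|E(b)|^2+N\varkappa S^2|b|^2+2\langle x,\hat b-b\rangle .$$
The last term is at most $N\varkappa S^2(|\hat b|^2+|b|^2)+2|x|^2/(N\varkappa S^2)$. Therefore
$$|E(\hat b)|^2\le o_P(N)+O_P(p/\varkappa)=o_P(N).$$
Since $|\zeta^c-(\zeta_I)^\circ|=O_P(1)$, we obtain $|S\hat e-(\zeta_I)^\circ|^2=o_P(N)$.

All candidates in Step 3 have the same norm, so $\hat w$ is the candidate nearest to $S\hat e$. On the event $(\zeta_I)^\circ\in T_n$, it follows that
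$$|\hat w-(\zeta_I)^\circ|\le2|S\hat e-(\zeta_I)^\circ|+1 .$$
This event has probability tending to one by Lemma 2. ∎

### 4.4. Proof of Theorem 2

*Gaussian innovations.* Let $G_n=\Phi$. By Lemma 1 we may replace $Y$ by $Y^*$, after which $(\hat w,\zeta)$ is independent of $\vartheta$. Lemmas 2–4 give
$$\sup_\tau|\hat u_n(\tau)-u[\tilde\varepsilon](\tau)|\xrightarrow{P}0,\qquad\tilde\varepsilon:=U_\vartheta\zeta_I. \tag{12}$$

It remains to compare $\tilde\varepsilon$ with $\varepsilon$. Condition on $\vartheta$. The vector $\tilde\varepsilon$ is standard Gaussian and is jointly Gaussian with $\varepsilon$. Put $R_{ts}=\mathsf E(\tilde\varepsilon_t\varepsilon_s\mid\vartheta)$. By (5), $\sum_sR_{ts}^2\le1$.

For $t$ at distance more than $m$ from the ends of $I$,
$$R_{tt}=\sum_{s\in I}(U_\vartheta)_{ts}\,a_{s-t}=N^{-1}\sum_ke^{i(\theta_0(\lambda_k)-\theta(\lambda_k))}+O(\Gamma).$$
The tail bound for the Fejér kernel gives $|\theta-\theta_0|=O(\ell^{-1/2})$ at all points at distance at least $\ell^{1/2}/L$ from the multiples of $\pi/K$. The proportion of the $\lambda_k$ that are closer is $O(K\ell^{1/2}/L+K/N)=o(1)$. Hence $R_{tt}\to1$, uniformly in these $t$ and in $\vartheta$.

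For these $t$ and fixed $k\ge3$,
$$\Big|\sum_{s=1}^nR_{ts}^k-R_{tt}^k\Big|\le1-R_{tt}^2\to0 .$$
For the remaining $O(m)=o(n)$ values of $t$, the sum $\sum_sR_{ts}^k$ is bounded by one in absolute value. Mehler's formula and dominated convergence over the Hermite degrees now give, for each $\tau$,
$$\mathsf E\Big(N^{-1/2}\sum_{t\in I}f_\tau(\tilde\varepsilon_t)-n^{-1/2}\sum_{s=1}^nf_\tau(\varepsilon_s)\Big)^2\to0 .$$
By (1), $u[\tilde\varepsilon]-u_n\to0$ in probability at each $\tau$. Both processes converge in law to a continuous process, so the convergence is uniform in $\tau$. Together with (12), this proves the theorem for $G_n=\Phi$.

*General innovations.* The observations depend on infinitely many innovations, so contiguity needs an argument. We use the inequality of Zamir and Feder [19]. If $X_1,\dots,X_k$ are i.i.d. with finite differential entropy $\mathsf h(X_1)$, and $A$ is a $d\times k$ matrix with orthonormal rows, then $\mathsf h(AX)\ge d\,\mathsf h(X_1)$.

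Suppose the $X_i$ are centred with law $G_n$, and let $X^0$ be standard Gaussian. Since $\mathsf E|AX|^2=d\,\mathsf EX_1^2$, the inequality reads
$$\mathrm{KL}(AX\,\|\,AX^0)\le d\,\mathrm{KL}(G_n\|\Phi).$$
A linear change of coordinates extends this to every matrix with $d$ rows. Lower semicontinuity of $\mathrm{KL}$ under weak convergence extends it to $d$ infinite series with square-summable coefficients.

Apply it to the $2n$ variables $\varepsilon_t$ and $\sum_j\psi_j\varepsilon_{t-j}$, $1\le t\le n$. By Condition (ii), the divergence between their joint laws under $G_n$ and under $\Phi$ is bounded by a constant $C_0$. Adjoining the independent variables $\eta,\vartheta,g$ does not change the divergence. For every event $\mathcal A$ determined by all these variables,
$$P_{G_n}(\mathcal A)\le\frac{C_0+\ln2}{\ln(1/P_\Phi(\mathcal A))}.$$
Taking $\mathcal A=\{\sup_\tau|\hat u_n-u_n|>\epsilon\}$ completes the proof. ∎

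### 4.5. Proofs of the corollaries

Under $\Phi$, the log-likelihood ratio of (3) for $\varepsilon_1,\dots,\varepsilon_n$ is
$$n^{-1/2}\sum_th(\varepsilon_t)-\tfrac12\|h\|^2+o_P(1).$$
By (1) and Le Cam's third lemma [20, Ch. 6], under (3) the process $u_n$ converges to $u$ shifted by $\int f_\tau h\,d\Phi=\delta(\tau)$. The limit law is absolutely continuous with respect to the law of $u$. Theorem 2 transfers this convergence to $\hat u_n$.

Let $\Psi$ be continuous at continuous paths, and suppose that $\Psi(u)$ has a continuous distribution function $F_\Psi$. This holds for both of our statistics. By (c),
$$\hat\pi_n=1-F_\Psi(\Psi(\hat u_n))+o(1).$$
So the two calibrations have the same limiting power, which proves Corollary 1.

For Corollary 2 we may assume $h^\perp\ne0$. Take a smooth compactly supported $h_0$ close to $h^\perp$ in $L^2(\Phi)$, and put
$$\Psi(y)=-\int y(\Phi(x))\,h_0'(x)\,dx .$$
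Since $-\int f_{\Phi(x)}(\cdot)\,h_0'(x)\,dx=h_0^\perp$, the variable $\Psi(u+\delta)$ is normal with mean $\langle h_0^\perp,h\rangle$ and variance $\|h_0^\perp\|^2$. The test that rejects when $\hat\pi_n\le\alpha-\Delta_n$ has level $\alpha$ over $H_0$. Its limiting power is
$$\Phi\big(\langle h_0^\perp,h\rangle/\|h_0^\perp\|-z_\alpha\big),$$
which tends to $\Phi(\|h^\perp\|-z_\alpha)$ as $h_0\to h^\perp$. ∎

### 4.6. Proof of Theorem 3

Here $h=\mathrm{He}_4/6$. Observing the sample is equivalent to observing the independent variables $v_1,\dots,v_p,\varepsilon_{p+1},\dots,\varepsilon_n$. For $t\le p$, put
$$W=\sqrt{1-\beta^2}\,v_t=\sum_{j\ge0}c_j\varepsilon_{t-jp},\qquad c_j=\sqrt{1-\beta^2}\,\beta^j .$$
Under (3),
$$\mathsf Ee^{zW-z^2/2}=\prod_{j\ge0}\Big(1+\frac{c_j^4z^4}{6\sqrt n}\Big)=\sum_{k\ge0}\frac{e_k\,z^{4k}}{(6\sqrt n)^k},$$
where $e_k$ is the $k$-th elementary symmetric function of the numbers $c_j^4$. We have $e_1=\gamma$ and $e_k\le\beta^{2k(k-1)}(1-\beta^4)^{-k}$.

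Since $\|\mathrm{He}_{4k}\|^2=(4k)!$, the series $\sum_ke_k(6\sqrt n)^{-k}\mathrm{He}_{4k}$ converges in $L^2(\Phi)$. By uniqueness of the Laplace transform, its sum is the density of $W$ with respect to $\Phi$. This density equals $1+n^{-1/2}\gamma h$ up to an error of $L^2(\Phi)$-norm $O(1/n)$.

Under the hypothesis, the log-likelihood ratio of the whole sample is therefore asymptotically $N(-s^2/2,s^2)$, with $s^2=(\rho\gamma^2+1-\rho)\|h\|^2$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(s-z_\alpha)$. ∎

## References

1. D. M. Chibisov, An investigation of the asymptotic power of the tests of fit, *Theory Probab. Appl.* **10** (1965).
2. J. Durbin, Weak convergence of the sample distribution function when parameters are estimated, *Ann. Statist.* **1** (1973).
3. M. V. Boldin, Estimation of the distribution of noise in an autoregression scheme, *Theory Probab. Appl.* **27** (1982).
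4. M. V. Boldin, Local power of tests of fit for normality of autoregression, arXiv:2003.03615.
5. M. V. Boldin, On stochastic expansions of empirical distribution function of residuals in autoregression schemes, arXiv:2108.05903.
6. J.-P. Kreiss, Estimation of the distribution function of noise in stationary processes, *Metrika* **38** (1991).
7. S. Lee and C.-Z. Wei, On residual empirical processes of stochastic regression models with applications to time series, *Ann. Statist.* **27** (1999).
8. T. W. Epps, Testing that a stationary time series is Gaussian, *Ann. Statist.* **15** (1987).
9. I. N. Lobato and C. Velasco, A simple test of normality for time series, *Econometric Theory* **20** (2004).
10. J. A. Cuesta-Albertos, F. Gamboa and A. Nieto-Reyes, A random-projection based procedure to test if a stationary process is Gaussian, arXiv:0911.3520.
11. Z. Psaradakis and M. Vávra, A distance test of normality for a wide class of stationary processes, *Econometrics and Statistics* **2** (2017).
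12. J. Theiler, S. Eubank, A. Longtin, B. Galdrikian and J. D. Farmer, Testing for nonlinearity in time series: the method of surrogate data, *Physica D* **58** (1992).
13. K. S. Chan, On the validity of the method of surrogate data, *Fields Inst. Commun.* **11** (1997).
14. E. Mammen, S. Nandi, T. Maiwald and J. Timmer, Effect of jump discontinuity for phase-randomized surrogate data testing, *Internat. J. Bifur. Chaos* **19** (2009).
15. J. Besag and P. Clifford, Generalized Monte Carlo significance tests, *Biometrika* **76** (1989).
16. D. L. Donoho and R. C. Liu, The "automatic" robustness of minimum distance functionals, *Ann. Statist.* **16** (1988).
17. G. Peccati and C. A. Tudor, Gaussian limits for vector-valued multiple stochastic integrals, *Séminaire de Probabilités XXXVIII*, Springer, 2005.
18. W. Hoeffding, The large-sample power of tests based on permutations of observations, *Ann. Math. Statist.* **23** (1952).
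19. R. Zamir and M. Feder, A generalization of the entropy power inequality with applications, *IEEE Trans. Inform. Theory* **39** (1993).
20. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
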